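# WHEN NO PREDICTOR IS FITTED: EXACT RECOVERY BOUNDARIES IN MANY-MODE WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature that loses its place in a world model's representation also loses the training that could bring it back. The point at which this loss becomes permanent is known for one decision mode competing with one nuisance whose predictor is already exact. We determine the recovery boundary for any number of decision and nuisance modes, any latent dimension, and arbitrary predictor errors. Under a sustained intervention and generic parameters, each basin of attraction is homeomorphic to an explicit polyhedron of accumulated training. The recovery boundary is the image of specified faces of these polyhedra, and a convex variational problem computes the map. With one decision mode and at most one unfitted nuisance, the boundary is a threshold that no bounded intervention can improve. This contains the known theorem and removes its fitted-nuisance hypothesis. With two unfitted nuisances and a two-dimensional latent, maximal protection can lose a decision mode that delayed protection recovers.

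## 1 INTRODUCTION

An encoder favors features that are predicted well, and a predictor improves on features that are encoded. Anonymous (2027) formalized this feedback and asked when a bounded intervention can rescue a decision feature. Their Theorem 4.3 treats a one-dimensional latent shared by one decision mode and one fitted nuisance. Let $p_0$ be the decision share, $y_0$ its squared predictor error, $b\in(0,y_0)$ its advantage under maximal protection, and $c$ the ratio of learning rates. Recovery is possible exactly when

$$p_0>p^\dagger:=1-e^{-\Psi_b(y_0)/c},\qquad \Psi_b(y)=y-b-b\log(y/b).\tag{1}$$

The proof uses a quantity that is conserved only when the nuisance predictor has nothing left to learn. Early in training, however, all predictors are inaccurate, and many features compete for several latent coordinates.

We treat this general case by labeling each trajectory with the total training its modes eventually receive. The label determines the initial encoder within each invariant family, and the recovery boundary is flat in these coordinates.

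**Contributions.**

- **The boundary in every dimension.** Theorem 4.1 gives all basins and the exact recovery boundary, with no restriction on predictor errors.
- **Optimality among all bounded interventions.** Theorem 5.1 extends the dichotomy behind (1) to an arbitrarily unfitted nuisance, any number of further fitted nuisances, and any capacity. Theorem 5.2 gives closed-form bounds and a condition that permits any number of unfitted nuisances.
- **A limit of maximal protection.** Theorem 5.3 shows that Theorem 5.1 becomes false with a second unfitted nuisance.

## 2 Related Work

**Recovery under joint training.** The closest result is Theorem 4.3 of Anonymous (2027). For an unfitted nuisance, that paper gives only a sufficient condition for failure, which requires the nuisance error to be below $y_0-b$. Its result on latent capacity keeps all scores frozen. We take from it the model, the exponential representation of the encoder flow, the function $\Psi_b$ with its associated invariant, and the use of cooperative comparison.

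**Selection in predictive representations.** Tian et al. (2021) study coupled encoder and predictor dynamics, and Pezeshki et al. (2021) study gradient starvation. De Melo Costa et al. (2026) derive a local criterion for leaving the collapsed state. Ren et al. (2026) analyze two modes sharing one coordinate and show that the incumbent can keep it. These works do not determine the states from which an intervention restores a suppressed mode. Lock-in through accumulated use is a classical idea in economics (Arthur, 1989).

**Convex Hamiltonian systems.** Cumulative strategies and payoffs are Hamiltonian coordinates for learning in games (Bailey & Piliouras, 2019; see also Hofbauer, 1996). The monotone pairing and the variational argument in Lemma 1 come from Rockafellar (1970). Rockafellar (1973) treats infinite horizons near a saddle point. Our trajectories escape to infinity, so they require separate compactness and tail estimates.

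## 3 PROBLEM SETUP

There are $m$ modes, including a nonempty set $D$ of decision modes. The others are nuisances. An encoder of capacity $1\le k<m$ is a matrix $X\in\mathbb R^{m\times k}$ with $X^\top X=I$. Write $\Pi=XX^\top$. Mode $i$ has share $s_i=\Pi_{ii}$, squared predictor error $y_i=e_i^2$, fixed cost $\bar\nu_i$, and score

$$\theta_i=\bar\nu_i+y_i-v(t)\mathbf 1_{i\in D}.$$

A measurable intervention $v$ is *admissible* if $0\le v\le U$. It is *sustained* if, in addition, $v=U$ from some time on. Gradient flow on $\sum_is_i\theta_i$ is

$$\dot X=-2\eta_E(I-\Pi)\operatorname{diag}(\theta)X,\qquad \dot e_i=-2\eta_Ps_ie_i.$$

For $k=1$ this is the coupled flow of Anonymous (2027). For $k>1$ it is their subspace flow with the modal predictors also learning. We rescale time so that $4\eta_E=1$ and put $c=\eta_P/\eta_E$. A trajectory *recovers* if $s_d\to1$ for every $d\in D$, which implies $y_d\to0$.

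Define the *exposure*, *floor*, and *learning curve* of mode $i$ by

$$A_i(t)=\int_0^ts_i,\qquad \mu_i=\bar\nu_i-U\mathbf 1_{i\in D},\qquad f_i(A)=\mu_i+y_i^0e^{-cA}.$$

The initial errors $y_i^0\ge0$ are fixed and arbitrary. Let $\mu_*$ be the $(k+1)$-st smallest floor. We assume $\mu_d<\mu_*$ for all $d\in D$, so that the decision modes would be kept if every predictor were fitted. For two modes this says $b>0$, where $b$ is the nuisance floor minus the decision floor. Floors are assumed distinct except in Theorem 5.2.

Fix $G\in\mathbb R^{m\times k}$ with all $k\times k$ minors nonzero. A *state* is a vector $\ell\in\mathcal E=\mathbb R^m/\mathbb R\mathbf 1$, representing the column space of $\operatorname{diag}(e^{\ell/2})G$. These families are invariant and cover almost every encoder. With $K(\ell)=\log\det(G^\top\operatorname{diag}(e^\ell)G)$, the flow becomes (Section 7.1)

$$\dot A=s=\nabla K(\ell),\qquad \dot\ell_i=-\theta_i=-f_i(A_i)-(U-v)\mathbf 1_{i\in D},\qquad A(0)=0.\tag{2}$$

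Let $K^*$ be the convex conjugate of $K$. For $k=1$ we take $G=\mathbf 1$, so that $s$ is the softmax of $\ell$ and $K^*(s)=\sum_is_i\log s_i$ on the simplex.

## 4 WHERE RECOVERY ENDS AMONG MANY MODES

For a set $S$ of $k$ modes, let $\mu_S=\max_{j\in S}\mu_j$ and

$$Q_S=\Big\{\alpha\in\mathbb R^m:\ \sum_i\alpha_i=0,\quad \alpha_j<0\ \ (j\in S),\quad \alpha_i>0,\ f_i(\alpha_i)\ge\mu_S\ \ (i\notin S)\Big\}.$$

This is a convex polyhedron with some faces removed. It is nonempty exactly when $\mu_i+y_i^0>\mu_S$ for all $i\notin S$. A trajectory has *terminal data* $(S,\alpha)$ if $s(t)\to\mathbf 1_S$ and $A(t)-t\mathbf 1_S\to\alpha$. We then say that it *selects* $S$.

For $S\not\supseteq D$ with $Q_S\neq\emptyset$, define the face

$$F_S=\Big\{\alpha\in Q_S:\ \alpha_d=\frac1c\log\frac{y_d^0}{\mu_S-\mu_d}\ \text{ for all } d\in D\setminus S\Big\},$$

and put $F_S=\emptyset$ if $Q_S$ is empty. Finally, define the convex action

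$$\mathcal I_T(A)=\int_0^T\Big[K^*(\dot A)+\sum_i\Big(\frac{y_i^0}{c}e^{-cA_i}-\big(\bar\nu_i-v(t)\mathbf 1_{i\in D}\big)A_i\Big)\Big]dt.$$

**Theorem 4.1** (Exact basins and recovery boundary)**.** *Fix any sustained intervention.*

*(a) Every trajectory has terminal data $(S,\alpha)$ with $\alpha\in Q_S$. Each such pair arises from exactly one initial state $\Lambda_S(\alpha)$. The map $\Lambda_S$ is a homeomorphism from $Q_S$ onto the set of states that select $S$.*

*(b) For $\alpha\in Q_S$ and large $T$, the action has a unique minimizer $A^T$ among absolutely continuous paths from $0$ to $T\mathbf 1_S+\alpha$. The state $\ell^T$ with share vector $\dot A^T(0)$ satisfies*

$$\ell^T=\Lambda_S(\alpha)+O(T^{-1/2}\log T).$$

*(c) The set $\mathcal R$ of recovering initial states is open, and*

$$\mathcal R=\bigcup_{S\supseteq D}\Lambda_S(Q_S),\qquad \partial\mathcal R=\bigcup_{S\not\supseteq D}\Lambda_S(F_S).\tag{3}$$

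**Remark (what the boundary consists of).** Each attainable wrong representation $S$ contributes one connected piece, of codimension $|D\setminus S|$. On that piece, every omitted decision mode receives just enough training to tie the worst retained mode. The polyhedra and their faces are the same for all sustained schedules, and only the maps $\Lambda_S$ change. Every state that some admissible intervention recovers is also recovered by a sustained one (Lemma 2).

## 5 When Maximal Protection Is Optimal

We next ask whether another schedule can recover a state that $v\equiv U$ loses. Let $D=\{d\}$, fix the nuisance coordinates of $\ell(0)$, and vary $\ell_d(0)$. Along this line, $p_0=s_d(0)$ increases through $(0,1)$.

**Theorem 5.1** (Exact threshold with an unfitted nuisance)**.** *Let $m$ and $k$ be arbitrary, and suppose at most one nuisance has nonzero initial error. The line meets the boundary (3) for $v\equiv U$ at most once. Let $p^*$ be the decision share at that point, or $0$ if there is none.*

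- *If $p_0>p^*$, then $v\equiv U$ gives $s_d\to1$ and $y_d\to0$.*
- *If $p_0\le p^*$, then every admissible intervention gives $s_d\to0$ and $y_d(\infty)\ge\mu_*-\mu_d>0$.*

**Remark (the two-mode problem).** Let the decision and nuisance errors be $y_0$ and $z_0$. If $y_0\le b$, then $p^*=0$. Otherwise, for every $z_0\ge0$, we have $p^*=\lim_{T\to\infty}\dot A^T(0)$, where $A^T$ minimizes

$$\int_0^T\Big[\dot A\log\dot A+(1-\dot A)\log(1-\dot A)+bA+\frac{y_0}{c}e^{-cA}+\frac{z_0}{c}e^{-c(t-A)}\Big]dt$$

subject to $A(0)=0$ and $A(T)=c^{-1}\log(y_0/b)$.

The next result bounds this threshold in closed form. It also covers nuisances with equal floors, such as a family of perfectly predictable distractors.

**Theorem 5.2** (Equally predictable nuisances)**.** *Let $k=1$, $D=\{d\}$, and $y_0=y_d^0>b>0$. Suppose all nuisances have floor $\mu_d+b$. Denote their initial errors by $z_i^0$, and put $Z_0=\sum_iz_i^0$.*

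*(a) If $p_0\le p^\dagger e^{-Z_0/c}$, no admissible intervention recovers. If $p_0>p^\dagger$, then $v\equiv U$ recovers.*

*(b) With one nuisance, of error $z_0>0$, the intervention $v\equiv U$ also recovers whenever*

$$p_0>\frac{\Psi_b(y_0)}{c+\Gamma},\qquad \Gamma=\int_0^{z_0}e^{(z_0-z)/c}\,(z/z_0)^{(y_0-b)/c}\,dz.$$

*(c) If $z_i^0\le\min\{c\,s_i(0),\,y_0-b\}$ for every nuisance, then $v\equiv U$ recovers whenever some admissible intervention does.*

**Remark (what nuisance error changes).** At $Z_0=0$, part (a) is the criterion (1). For two modes, let $(y_0-b)/c\to0$ with $z_0/c$ fixed. Then $p^\dagger\sim\Psi_b(y_0)/c$ and $1+\Gamma/c\to e^{z_0/c}$. The bounds therefore match, giving $p^*\sim p^\dagger e^{-z_0/c}$. In this regime, an unfitted nuisance lowers the required decision share exponentially.

**Theorem 5.3** (Maximal protection can cause failure)**.** *There is a system with $m=4$, $k=2$, one decision mode, and two unfitted nuisances, together with an initial state from which $v\equiv U$ fails and a delayed intervention recovers. Moreover, $v\equiv U$ recovers if the initial decision coordinate $\ell_d(0)$ is sufficiently reduced.*

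**Remark (why delay helps).** Early protection displaces a nuisance that the decision mode could later have beaten. A more predictable nuisance then receives the training. Delay allows the first nuisance to starve the second.

## 6 Conclusion

Terminal exposures describe the outcomes of coupled mode selection in every dimension. They give the exact recovery boundary without assuming that any predictor is fitted. The results concern the population flow with modal predictors, and the general formula is variational rather than elementary. We have not settled whether maximal protection is always optimal at capacity one with several unfitted nuisances; Theorem 5.2(c) proves this only under its stated conditions.

# 7 Proofs and Supporting Lemmas

### 7.1 Exposure coordinates

The matrix $Y=\operatorname{diag}(e^{\ell/2})G$, with $\dot\ell=-\theta$, satisfies $\dot Y=-\frac12\Theta Y$, where $\Theta=\operatorname{diag}(\theta)$. The projector onto its columns obeys $\dot\Pi=-\frac12(\Theta\Pi+\Pi\Theta-2\Pi\Theta\Pi)$, as does $XX^\top$. Differentiating $K$ gives

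$$\partial_iK=s_i,\qquad \partial_j s_i=\delta_{ij}s_i-\Pi_{ij}^2.\tag{4}$$

This proves (2). Scores are bounded, so $\ell$ and $s$ are Lipschitz in time, uniformly in the initial state. In particular, an integrable share tends to zero.

By Cauchy–Binet, $s_i=\mathbb P(i\in B)$ for the determinantal random $k$-set (Lyons, 2003)

$$\mathbb P(B)\propto\det(G_B)^2\exp\sum_{i\in B}\ell_i .$$

All $k$-sets have positive probability. Hence $s$ lies in $\Delta=\{s\in(0,1)^m:\sum_is_i=k\}$, and $\nabla^2K=\operatorname{Cov}(\mathbf 1_B)$ is positive definite on $\mathcal E$. A state is therefore determined by its shares.

Fix a $k$-set $S$ and put $\sigma=\sum_{i\notin S}s_i=\sum_{j\in S}(1-s_j)$. For $i\notin S$ and $j\in S$,

$$s_i\le C\sum_{j'\in S}e^{\ell_i-\ell_{j'}},\qquad 1-s_j\le C\sum_{i'\notin S}e^{\ell_{i'}-\ell_j},\qquad (1-\sigma)e^{\ell_i-\ell_j}\le Cs_i,\tag{5}$$

where $C$ depends only on $G$. Indeed, exchanging two modes gives $\mathbb P(i\in B,\,j\notin B)\le Ce^{\ell_i-\ell_j}$, and union bounds give the first two inequalities. For the third, compare $S$ with $(S\setminus\{j\})\cup\{i\}$ and use $\mathbb P(S)\ge1-\sigma$.

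Through Section 7.3, $v$ is a fixed sustained intervention. Constants may change between lines.

**Lemma 1** (Finite horizons)**.** *For $T>0$, the map $\ell(0)\mapsto A(T)$ is a homeomorphism from $\mathcal E$ onto $T\Delta$. Each exposure path uniquely minimizes $\mathcal I_T$ among paths with its endpoints.*

**Proof.** For two trajectories, put $\xi=\ell-\ell'$, $\zeta=A-A'$, and $\Omega=\langle\xi,\zeta\rangle$. Since $\sum_i\zeta_i=0$, this is well defined for $\xi\in\mathcal E$. We have $\Omega(0)=0$ and

$$\dot\Omega=\langle\xi,\nabla K(\ell)-\nabla K(\ell')\rangle+\sum_i\big(f_i(A_i')-f_i(A_i)\big)\zeta_i.\tag{6}$$

Both terms are nonnegative, and the first is positive when $\xi\ne0$ in $\mathcal E$. Distinct initial states thus give $\Omega(T)>0$, so the map is injective. It is continuous, and hence open by invariance of domain.

Suppose initial states tend to infinity in $\mathcal E$. Pass to a subsequence with a fixed ordering of coordinates, and let $S$ hold the $k$ largest. Along a further subsequence, either the smallest coordinate falls infinitely far below all coordinates in $S$, or the largest rises infinitely far above all those outside $S$. Since $\dot\ell$ is bounded, (5) sends some coordinate of $A(T)$ to $0$ or $T$. The image is therefore also closed in the connected set $T\Delta$, and equals it.

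For a competing path $\tilde A$, Fenchel's inequality gives

$$K^*(\dot{\tilde A})\ge K^*(\dot A)+\langle\ell,\dot{\tilde A}-\dot A\rangle,$$

with equality only if $\dot{\tilde A}=\dot A$. The rest of the integrand is convex, with gradient $\dot\ell$ at $A$. The excess action is thus at least $[\langle\ell,\tilde A-A\rangle]_0^T=0$, with equality only for $\tilde A=A$. □

**Lemma 2** (Selection)**.** *Every trajectory has terminal data $(S,\alpha)$ with $\alpha\in Q_S$. It recovers if and only if, at some finite time,*

$$f_d(A_d(t))<\mu_*\quad\text{for all }d\in D.\tag{7}$$

*Consequently $\mathcal R$ is open, and a state recovered by an admissible intervention is recovered by a sustained one.*

**Proof.** Since $\sum_iA_i=kt$ and $A_i\le t$, at least $k$ exposures diverge. Among those modes, let $S$ contain the $k$ lowest floors. If another exposure $A_i$ diverged, then $\theta_i-\theta_j\to\mu_i-\mu_j>0$ for all $j\in S$. By (5), $s_i$ would be integrable, a contradiction.

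Thus $\sigma$ is integrable and tends to zero, so terminal data exist with the required signs. By (5), $\ell_i-\ell_j\to-\infty$ for $i\notin S$ and $j\in S$. Its derivative tends to $\mu_j-f_i(\alpha_i)$, which must be nonpositive. Hence $\alpha\in Q_S$.

Recovery implies (7) because $\mu_d<\mu_*$. Conversely, if $d\in D\setminus S$, then $S$ is not the set of the $k$ lowest floors. Hence $f_d(A_d(t))\ge\mu_S\ge\mu_*$ for all $t$.

Condition (7) is open in the initial state. Any recovering admissible schedule reaches (7) and may be replaced by $U$ from then on. □

### 7.2 Passing to infinite time

Given $\alpha\in Q_S$, call $i\notin S$ *critical* if $f_i(\alpha_i)=\mu_S$. Since floors are distinct, a critical mode has $y_i^0>0$. Let $j_*\in S$ be the mode with floor $\mu_S$.

**Lemma 3** (Compactness)**.** *Obtain $\beta$ from $\alpha\in Q_S$ by adding nonnegative amounts to critical coordinates and subtracting their total from coordinate $j_*$. Suppose trajectories satisfy $A^n(T_n)-T_n\mathbf 1_S\to\beta$ with $T_n\to\infty$. Then their initial states are bounded in $\mathcal E$, and every limit point has terminal data $(S,\alpha)$.*

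**Proof.** Put $x^n(t)=A^n(t)-t\mathbf 1_S$. Its coordinates sum to zero, increase outside $S$, and decrease inside $S$. The estimates below hold on $[0,T_n]$ for large $n$, with constants independent of $n$.

Choose $M$ with $\int_0^{T_n}\sigma\le M$. Then $|x_i^n|\le M$ for every $i$. Each interval of length $2M$ contains a time with $\sigma\le1/2$. By (5) and bounded speed,

$$\ell_i-\ell_j\le C\qquad(i\notin S,\ j\in S).\tag{8}$$

*Modes outside $S$.* Fix a small $\varepsilon>0$. For $i\notin S$ we have $f_i(\alpha_i-\varepsilon)>\mu_S$, by strict monotonicity if $y_i^0>0$ and by distinctness of floors otherwise. Also $A_j^n\ge t-M$ for $j\in S$. There are therefore $\delta,t_0>0$ such that $\theta_i-\theta_j\ge\delta$ whenever $t\ge t_0$ and $A_i^n\le\alpha_i-\varepsilon$. At such times, (5) and (8) give $s_i\le Ce^{-\delta(t-t_0)}$.

Choose $t_\varepsilon\ge t_0$ so that this bound has integral less than $\varepsilon$ on $[t_\varepsilon,\infty)$. Since $A_i^n(T_n)>\alpha_i-\varepsilon$, it follows that

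$$x_i^n(t_\varepsilon)\ge\alpha_i-2\varepsilon\qquad(i\notin S).\tag{9}$$

*Modes inside $S$.* For $j\in S\setminus\{j_*\}$, monotonicity gives $x_j^n(t_\varepsilon)\ge\alpha_j-o(1)$. Summing with (9), for one sufficiently small $\varepsilon$, gives

$$x_{j_*}^n(t_\varepsilon)\le\alpha_{j_*}/2<0.\tag{10}$$

Thus $1-s_{j_*}\ge|\alpha_{j_*}|/(2t_\varepsilon)$ at some time in $[0,t_\varepsilon]$. At that time, (5) gives $\ell_{j_*}-\ell_i\le C$ for some $i\notin S$. By (8) and bounded speed, $\ell_{j_*}(0)-\ell_j(0)\le C$ for all $j\in S$. For $j\in S\setminus\{j_*\}$,

$$\frac{d}{dt}(\ell_{j_*}-\ell_j)\le-(\mu_S-\mu_j)+Ce^{-ct}+U-v(t).$$

The last two contributions, $Ce^{-ct}$ and $U-v$, are integrable. Using (5) and (8) again, we get $1-s_j\le Ce^{-(\mu_S-\mu_j)t}$. Therefore

$$|x_j^n(t)-x_j^n(T_n)|\le Ce^{-(\mu_S-\mu_j)t}\qquad(j\in S\setminus\{j_*\}).\tag{11}$$

*The limit.* At a fixed large time $t>M$, (9)–(11) keep every coordinate of $x^n(t)$ away from zero. Hence $A^n(t)$ stays in a compact subset of $t\Delta$, and Lemma 1 bounds the initial states.

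A limiting trajectory has $A_i\le\beta_i$ for $i\notin S$. By Lemma 2, it has terminal data $(S,\alpha')$ with $\alpha'\in Q_S$. By (9), $\alpha_i\le\alpha_i'\le\beta_i$ outside $S$. For noncritical $i$ this gives $\alpha_i'=\alpha_i$. For critical $i$, the constraint $f_i(\alpha_i')\ge\mu_S$ gives the same equality. By (11), $\alpha_j'=\alpha_j$ on $S\setminus\{j_*\}$. Both vectors sum to zero, so $\alpha'=\alpha$. □

**Lemma 4** (Stable exclusion)**.** *Suppose a state has terminal data $(S,\alpha)$ and $i\notin S$ is not critical. For each $\varepsilon>0$, all sufficiently close states have $A_i(\infty)\le\alpha_i+\varepsilon$.*

**Proof.** Shrink $\varepsilon$ and choose $\delta>0$ so that $f_i(\alpha_i+\varepsilon)\ge\mu_S+2\delta$. At a late time $t_0$, after which $v=U$, we have

$$A_i<\alpha_i,\qquad \max_{j\in S}\theta_j<\mu_S+\delta,\qquad C\sum_{j\in S}e^{\ell_i-\ell_j}<\delta\varepsilon,$$

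with $C$ from (5). These inequalities also hold for nearby initial states. Scores do not increase after $t_0$. As long as $A_i\le\alpha_i+\varepsilon$, we therefore have $s_i\le\delta\varepsilon e^{-\delta(t-t_0)}$. This bound has integral $\varepsilon$, so $A_i$ never reaches $\alpha_i+\varepsilon$. □

### 7.3 Basins and their boundary

**Proof of Theorem 4.1.** *Existence.* Fix $\alpha\in Q_S$. For large $T$, the point $T\mathbf 1_S+\alpha$ lies in $T\Delta$. Lemma 1 identifies $A^T$ with the exposure path starting from $\ell^T$. By Lemma 3 with $\beta=\alpha$, these states are bounded as $T\to\infty$, and any limit point has terminal data $(S,\alpha)$.

*Uniqueness and rate.* Let $\ell^\infty$ be any state with these terminal data. Consider either its trajectory on $[0,\infty)$ or the trajectory of $\ell^T$ on $[0,T]$. Constants below are independent of $T$.

For $i\notin S$, put $u_i=\alpha_i-A_i\ge0$ and $J_i(t)=\int_0^tu_i$. There is $\kappa>0$ with $f_i(A_i)-\mu_S\ge\kappa u_i$. One may take $\kappa=cy_i^0e^{-c\alpha_i}$ if $y_i^0>0$, and $\kappa=(\mu_i-\mu_S)/\alpha_i$ otherwise. For $j\in S$ we have $A_j\ge t+\alpha_j$, so

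$$\frac d{dt}(\ell_i-\ell_j)\le-\kappa u_i+Ce^{-ct}+U-v(t).$$

By (5), $-\dot u_i\le Ce^{-\kappa J_i}$. Multiply by $u_i=\dot J_i$ and integrate from $t$ to the end of the interval, where $u_i$ vanishes. This gives $u_i^2\le Ce^{-\kappa J_i}$, so $e^{\kappa J_i/2}$ has bounded derivative. Since $u_i$ decreases,

$$t\,u_i(t)\le J_i(t)\le C\log(2+t).\tag{12}$$

Monotonicity of the coordinates also gives $\|A(t)-t\mathbf 1_S-\alpha\|_1=2\sum_{i\notin S}u_i(t)$.

Now apply (6) to the two trajectories. We have $|\dot\xi|\le C|\zeta|$ and $|\dot\zeta|\le C|\xi|$, with $\xi$ measured in $\mathcal E$. By (12), $|\xi(T)|\le C\log T$ and $|\zeta(T)|\le C(\log T)/T$.

On a fixed short interval $[0,t_1]$, Grönwall's inequality gives $|\xi(t)|\ge|\xi(0)|/2$. Both trajectories remain in a fixed ball there, on which $\nabla^2K$ is uniformly positive definite. Hence

$$C^{-1}|\ell^T-\ell^\infty|^2\le\Omega(t_1)\le\Omega(T)\le C\,\frac{\log^2T}{T}.$$

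This proves (b), and shows that $\ell^\infty$ is unique.

*Continuity.* Let $\alpha^n\to\alpha$ in $Q_S$. On the trajectory of $\Lambda_S(\alpha^n)$, choose $T_n\ge n$ with $|A(T_n)-T_n\mathbf 1_S-\alpha^n|\le1/n$. Lemma 3 and uniqueness give $\Lambda_S(\alpha^n)\to\Lambda_S(\alpha)$.

Conversely, on the set of states selecting $S$, each $|\alpha_i|$ is a supremum of continuous functions and is lower semicontinuous. For $i\notin S$ it is also upper semicontinuous, by Lemma 4 where $i$ is noncritical and by the constraint in $Q_S$ where it is critical. Thus $\sum_{j\in S}|\alpha_j|=\sum_{i\notin S}\alpha_i$ is continuous. Lower semicontinuous functions with a continuous sum are continuous, which completes (a).

*The boundary.* The formula for $\mathcal R$ follows from (a), and openness from Lemma 2. A point of $\partial\mathcal R$ therefore selects some $S\not\supseteq D$. If some $d\in D\setminus S$ were noncritical, Lemma 4 would exclude recovery nearby. Hence $\alpha\in F_S$.

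Conversely, let $\alpha\in F_S$. Choose $\beta$ as in Lemma 3 with $f_d(\beta_d)<\mu_*$ for all $d\in D\setminus S$. For large $T$, Lemma 1 supplies a trajectory with $A(T)=T\mathbf 1_S+\beta$. It satisfies (7) at time $T$, so it recovers. By Lemma 3 and uniqueness, its initial state tends to $\Lambda_S(\alpha)$, which does not recover. Thus $\Lambda_S(\alpha)\in\partial\mathcal R$. □

### 7.4 Comparison with other interventions

We use the Kamke–Müller comparison theorem (Walter, 1998). Suppose $F(t,x)$ is continuous, locally Lipschitz in $x$, and *cooperative*, meaning that $F_i$ is nondecreasing in $x_j$ for $j\ne i$. If absolutely continuous paths satisfy $\dot x\le F(t,x)$ and $\dot x'\ge F(t,x')$ almost everywhere, with $x(0)\le x'(0)$, then $x\le x'$ coordinatewise on their common interval.

**Proof of Theorem 5.1.** Let $n$ be the unfitted nuisance, or any nuisance if all are fitted. Every other nuisance has the prescribed path $\ell_i(t)=\ell_i(0)-\mu_it$. By (4), the system with $v\equiv U$ is cooperative in $(\ell_d,A_d,-\ell_n,-A_n)$. Any admissible intervention gives a subsolution. Thus lowering $p_0$, or replacing $U$ by $v$, can only lower these four quantities.

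Under $v\equiv U$, recovery is therefore preserved by raising $p_0$. It holds for $p_0$ near $1$, because $A_d(t)\to t$ as $\ell_d(0)\to\infty$, which gives (7). By openness, the recovering shares form an interval $(p^*,1)$.

If $p_0\le p^*$, maximal protection gives $f_d(A_d(t))\ge\mu_*$ for all $t$. Comparison gives the same bound for every admissible intervention. Hence $y_d(\infty)\ge\mu_*-\mu_d$, the exposure $A_d$ is bounded, and $s_d\to0$.

If $p^*>0$, the state at $p^*$ lies in $\partial\mathcal R$. Let $(S,\alpha)$ be its terminal data, and let $(S',\alpha')$ be those at a smaller share. The gap in $\ell_d$ starts positive and cannot shrink, so $\alpha_d'<\alpha_d$. On a failing trajectory, the largest selected floor is the $k$-th smallest limiting nuisance score. These scores can only fall when $p_0$ is lowered, so $\mu_{S'}\le\mu_S$. Hence $f_d(\alpha_d')>\mu_{S'}$, and the smaller share is not on the boundary (3). □

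**Proof of Theorem 5.2.** Subtract the common nuisance floor from all scores. Write $p=s_d$, $y=y_d$, $Z=\sum_iz_i$, and $\bar z=\sum_is_iz_i/(1-p)$, with sums over nuisances. Then

$$\dot p=p(1-p)\big(b+\bar z-y-(U-v)\big),\qquad \dot Z=-c(1-p)\bar z,\qquad \frac d{dt}\Psi_b(y)=-cp(y-b).$$

(a) Let $V=pe^{Z/c}+e^{-\Psi_b(y)/c}$. While $y\ge b$,

$$\dot V\le p(y-b)\big(V-e^{Z/c}\big)\le p(y-b)(V-1).$$

The first hypothesis says $V(0)\le1$, so $V\le1$ persists while $y\ge b$. At $y=b$ we would have $V>1$. Thus $y>b$ forever, and recovery fails.

Now take $v\equiv U$. If $y$ ever falls below $b$, then $p\to1$. On a failing trajectory, therefore, $y>b$ throughout and $p\to0$. The function $\Phi=-c\log(1-p)-\Psi_b(y)$ satisfies $\dot\Phi=cp\bar z$ and has a nonpositive limit. Failure thus implies

$$\Phi(t)+c\int_t^\infty p\bar z\le0\qquad(t\ge0).\tag{13}$$

Since $p_0>p^\dagger$ means $\Phi(0)>0$, this proves (a).

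(b) With one nuisance and $v\equiv U$,

$$\frac d{dt}\Big(\log p+\frac zc-\frac{y_0-b}{c}\log z\Big)=(1-p)(y_0-y)\ge0.$$

Hence $p\ge p_0e^{(z_0-z)/c}(z/z_0)^{(y_0-b)/c}$. On a failing trajectory $z\to0$, and $cz\ge-\dot z$, so $c\int_0^\infty pz\ge p_0\Gamma$. Using $-\log(1-p_0)\ge p_0$ in (13) gives $p_0(c+\Gamma)\le\Psi_b(y_0)$.

(c) Suppose $v\equiv U$ fails. Along its trajectory all scores are nonnegative, so

$$\frac d{dt}(cs_i-z_i)=cs_i\sum_{j=1}^m s_j\theta_j\ge0.$$

Thus $cs_i\ge z_i$ for all time, and $\dot z_i\le-z_i^2$. By (13), $cp\le\Psi_b(y)=\int_b^y(1-b/u)\,du\le(y-b)^2/y$. Hence $\frac d{dt}(y-b)\ge-(y-b)^2$. Scalar comparison gives $z_i\le y-b$ for all time.

Use $A=A_d$ as the clock, and put $\rho_i=s_i/p$ and $h_i=y_0e^{-cA}-b-z_i^0e^{-cA_i}$. Let $\tilde p(A)$ be the decision share under a competing intervention, regarded as a given function. Consider

$$\frac{dA_i}{dA}=\rho_i,\qquad \frac{d\log\rho_i}{dA}=(h_i)_+\Big(1+\sum_j\rho_j\Big)-\frac{(-h_i)_+}{\tilde p(A)},$$

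where $(x)_+=\max\{x,0\}$. This system is cooperative in $(A_i,\log\rho_i)$. The trajectory with $v\equiv U$ solves it, because $h_i\ge0$ there. The competitor satisfies it with the additional term $(U-v)/\tilde p\ge0$ in the second equation. Hence $\tilde\rho_i\ge\rho_i$ at equal decision exposure.

As $A$ approaches the finite terminal exposure under $v\equiv U$, we have $\sum_i\rho_i\to\infty$. The competitor cannot reach that exposure in finite time, since its ratios are bounded on finite time intervals. It therefore fails too. □

### 7.5 A harmful early intervention

**Proof of Theorem 5.3.** Let $L$ be large, and set $c=1$, $U=L^2$, $\tau=\log4$, and $\epsilon=e^{-2L}$. Use the following data.

| Mode | Row of $G$ | Floor | Initial error | $\ell_i(0)$ |
|---|---|---|---|---|
| $d$ | $(1,1+\epsilon)$ | $0$ | $1$ | $0$ |
| $1$ | $(1,0)$ | $2$ | $L$ | $-L/2$ |
| $2$ | $(0,1)$ | $e^{-4}$ | $2L$ | $0$ |
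| $3$ | $(1,1)$ | $-L^2$ | $0$ | $-L^2\tau$ |

The assumptions of Section 3 hold. A common shift makes the floors nonnegative without changing the flow. The squared minors are $(1+\epsilon)^2$ for $\{d,1\}$, $\epsilon^2$ for $\{d,3\}$, and $1$ otherwise. Also $\ell_3=L^2(t-\tau)$. The share bounds below follow by exchanging one element of the random set $B$.

*Maximal protection fails.* Let $v\equiv U$ and $\eta=0.01$. Consider the maximal initial interval on which $A_1\le\eta$, $t-A_2\le\eta$, and $A_d\le3$. There,

$$e^{-3}\le\theta_d\le1,\qquad \theta_1\ge2+Le^{-\eta},\qquad \theta_2\le e^{-4}+2Le^{\eta-t}.$$

The maximum over $t$ of $2e^\eta(1-e^{-t})-e^{-\eta}t$ is $2e^\eta-e^{-\eta}(1+\log2+2\eta)<1/3$. With $\delta=e^{-3}-e^{-4}$, integration gives

$$\ell_1-\ell_2\le-L/6-t,\qquad \ell_1-\ell_d\le-L/2-t,\qquad \ell_d-\ell_2\le3L-\delta t.$$

Write $\pi=\mathbb P(B=\{d,3\})$. Then

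$$s_1\le e^{\ell_1-\ell_d}+4e^{\ell_1-\ell_2}\le5e^{-L/6-t},\qquad \pi\le\epsilon^2e^{\ell_d-\ell_2}\le e^{-L-\delta t},$$

$$1-s_2\le s_1+\pi,\qquad s_d\le\pi+4e^{\ell_d-\ell_3}\le\pi+4e^{-L^2(t-\tau)}.$$

Integrate these bounds, using $s_d\le1$ before time $\tau$. As $L\to\infty$, we get $A_1=o(1)$, $t-A_2=o(1)$, and $A_d\le\tau+o(1)$, uniformly on the interval. For large $L$, none of the three defining bounds is attained. The interval is therefore $[0,\infty)$, and $A_d(\infty)\le3$.

*Delayed protection recovers.* Let $v=0$ on $[0,\tau]$ and $v=U$ afterward. On $[0,\tau]$ we have $\ell_d\le-L^2t$ and $\ell_1\ge-3L$. Hence

$$1-s_1\le e^{\ell_3-\ell_1}+e^{\ell_d-\ell_1}\le2e^{-L}\qquad(4/L\le t\le\tau-4/L).$$

So $t-A_1=O(1/L)$ on $[0,\tau]$. On that interval $\theta_1\le Le^{-t}+O(1)$, while $A_2\le t$ gives $\theta_2\ge2Le^{-t}$. It follows that $(\ell_1-\ell_2)(\tau)\ge L/4-O(1)$, and that $\theta_1\le L/4+O(1)$ from time $\tau$ on.

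For $t\ge\tau$, as long as $A_2\le\tau+1/2$, we have $\theta_2>0.3L\ge\theta_1+1$. Therefore

$$s_2\le e^{\ell_2-\ell_3}+e^{\ell_2-\ell_1}\le e^{-L^2(t-\tau)}+e^{-L/4+O(1)-(t-\tau)}.$$

The right side has integral $o(1)$ on $[\tau,\infty)$, so $A_2$ never reaches $\tau+1/2$. Mode $2$ is thus not selected. By Lemma 2, the selected set cannot be $\{1,3\}$, because $f_d\le1<\mu_1$. It therefore contains $d$.

The delay was used only to obtain $\ell_d\le-L^2t$ on $[0,\tau]$. This bound also holds under $v\equiv U$ when $\ell_d(0)\le-L^2\tau$, which proves the last claim. □
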